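# Semidefinite programming, RLT and the convex hull: volumes over a box in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We compare by volume the relaxations of the quadratic terms in $n$ box-constrained variables obtained from semidefinite programming (SDP) and the reformulation-linearization technique (RLT). Anstreicher showed that for $n=2$ the SDP+RLT region is one quarter of the RLT region. We determine this fraction as $n\to\infty$, by a closed formula whose relative error is asymptotic to an explicit multiple of $n^{3/2}(16/27)^{n/2}$. Our main result is that, for large $n$, the fraction of the SDP+RLT region lying outside the convex hull is $e^{-\Theta(n)}$. To obtain it we prove that the cut polytope fills all but an exponentially small fraction of the elliptope, improving a recent superpolynomial bound of Hansen.

## 1 Introduction

We study convex relaxations for problems of the form

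$$\max\{x^TQ_0x+a_0^Tx:\ x^TQ_ix+a_i^Tx\le b_i,\ i\in\mathcal I,\ \ x\in[0,1]^n\}.$$

When $xx^T$ is replaced by a matrix $X$ the objective and constraints become linear. The strongest convex condition on $(x,X)$ that uses only the box is membership in

$$\mathcal H_n=\operatorname{conv}\{(x,xx^T):x\in[0,1]^n\}.$$

Two tractable supersets are the RLT region $\mathcal R_n$ [14] and the SDP region $\mathcal S_n$. Anstreicher [1] proved that $\operatorname{vol}\mathcal R_2=1/60$ and $\operatorname{vol}(\mathcal S_2\cap\mathcal R_2)=1/240$. It is also known that $\mathcal S_n\cap\mathcal R_n=\mathcal H_n$ exactly when $n\le2$ [2,5]. In this paper we carry both comparisons to high dimension. In particular we show that there are constants $c,c'>0$ such that, for all large $n$,

$$c'n^{5/2}(16/27)^{n/2}\ \le\ 1-\frac{\operatorname{vol}\mathcal H_n}{\operatorname{vol}(\mathcal S_n\cap\mathcal R_n)}\ \le\ e^{-cn}.\tag{1}$$

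The use of volume to compare relaxations goes back to Lee and Morris [12], and the closest work in high dimension concerns binary variables. Ko, Lee and Steingrímsson [11] computed the volume of the binary analogue of $\mathcal R_n$. Avis, Devroye and Deza [4] compared the cut polytope with its semidefinite relaxation, the elliptope. Hansen [9] proved that the fraction of the elliptope outside the cut polytope is $O(n^{-\alpha})$ for every $\alpha$. He also found the asymptotic fraction cut off by the triangle inequalities, which is exponentially small. The lower bound in (1) is a variant of that calculation. The upper bound is our main contribution, and requires replacing $O(n^{-\alpha})$ by $e^{-cn}$.

In Sect. 2 we compute the volumes of $\mathcal R_n$ and $\mathcal S_n$, and in Sect. 3 we treat their intersection. Sect. 4 contains the estimates needed for (1), which is proved in Sect. 5.

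**Notation:** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $A\bullet B$ for the matrix inner product. For a multi-index $\ell$, $|\ell|$ is the sum of its entries. The letter $K$ denotes absolute constants whose values may change from line to line.

## 2 The RLT and SDP regions

Volumes are taken in the $N=n(n+3)/2$ variables $x_i$ and $X_{ij}$, $i\le j$. The two regions are

$$\begin{aligned}\mathcal R_n&=\{(x,X):\max\{0,x_i+x_j-1\}\le X_{ij}\le\min\{x_i,x_j\}\text{ for all }i,j\},\\ \mathcal S_n&=\{(x,X):X\succeq xx^T,\ X_{ii}\le x_i\text{ for all }i\}.\end{aligned}$$

By affine invariance, all volume ratios below are the same for any box with nonempty interior.

The elliptope $\mathcal E_n$ is the set of $n\times n$ positive semidefinite matrices with unit diagonal. It contains the cut polytope $\mathcal K_n=\operatorname{conv}\{ss^T:s\in\{\pm1\}^n\}$, and its volume is [10]

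$$V_n=\prod_{k=1}^{n-1}B\big(\tfrac12,\tfrac{k+1}2\big)^k.$$

The Gram matrix of $n$ independent uniform unit vectors in $\mathbb R^m$, $m\ge n$, has density proportional to $(\det C)^{(m-n-1)/2}$ on $\mathcal E_n$ [13, Sect. 5.1]. In particular it is uniform when $m=n+1$.

Define a symmetric matrix $Y$, indexed by $0,\dots,n$, by

$$Y_{00}=1,\qquad Y_{0i}=2x_i-1,\qquad Y_{ij}=4X_{ij}-2x_i-2x_j+1.$$

Then $\mathcal S_n$ is described by $Y\succeq0$ and $Y_{ii}\le1$. We may therefore write $Y_{ij}=\delta_i\delta_jC_{ij}$ with $C\in\mathcal E_{n+1}$, $\delta_0=1$ and $0\le\delta_i\le1$.

**Lemma 1** *If $(x,X)$ is uniform on $\mathcal S_n$, then $C,\delta_1,\dots,\delta_n$ are independent, $C$ is uniform on $\mathcal E_{n+1}$, and each $\delta_i$, $i\ge1$, has density $(n+2)\delta^{n+1}$. If $C\in\mathcal K_{n+1}$, then $(x,X)\in\mathcal H_n$.*

*Proof* The Jacobian of $(C,\delta)\mapsto Y$ is $\prod_{i=1}^n2\delta_i^{n+1}$, which gives the first claim. For fixed $\delta$ the point $(x,X)$ is affine in $C$. If $C=ss^T$, then $X=xx^T$ with $2x_i-1=\delta_is_0s_i$. □

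**Theorem 2** *For every $n\ge1$,*

$$\operatorname{vol}\mathcal R_n=\frac{(n+2)!}{2^{n(n-1)/2}(2n+2)!},\qquad\operatorname{vol}\mathcal S_n=\frac{V_{n+1}}{2^{n(n+1)}(n+2)^n}.$$

*Proof* Let $t_i=\min\{x_i,1-x_i\}$. In $\mathcal R_n$ the variable $X_{ij}$ ranges over an interval of length $\min\{t_i,t_j\}$. Complementing and ordering the variables as in [1,11] gives

$$\operatorname{vol}\mathcal R_n=2^nn!\int_{0<t_1<\dots<t_n<1/2}\prod_it_i^{n-i+1}\,dt=\frac{2^{n-N}\,n!}{\prod_{k=1}^nk(2n+3-k)/2},$$

which is the first formula. In the variables $Y$ the volume of $\mathcal S_n$ is $V_{n+1}(2/(n+2))^n$, and the map $(x,X)\mapsto Y$ has Jacobian $2^{n(n+2)}$. □

## 3 Combining SDP and RLT

For distinct $i,j,k\in\{0,\dots,n\}$ and signs $s_i,s_j,s_k$, consider the inequality

$$1+s_is_jY_{ij}+s_is_kY_{ik}+s_js_kY_{jk}\ge0.\tag{2}$$

Each triple gives four inequalities. They are valid on $\mathcal H_n$, because for $X=xx^T$ the left side is multilinear in $x$ and nonnegative at the vertices of the box. The triples containing $0$ give exactly the off-diagonal RLT constraints. The diagonal RLT constraints already hold on $\mathcal S_n$. The next lemma adapts [9, Theorem 2], which treats the case where all $\delta_i=1$.

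**Lemma 3** *Let $(x,X)$ be uniform on $\mathcal S_n$. An inequality (2) with $h$ nonzero indices fails with probability*

$$(1+o(1))\,(2/3)^h\sqrt{2/(3\pi n)}\,(16/27)^{n/2}.$$

*There is $\gamma<16/27$ such that any two distinct inequalities (2) both fail with probability $O(\gamma^{n/2})$.*

*Proof* By symmetry take all signs positive. The three relevant entries $a,b,c$ of $C$ have density

$$(1+o(1))(n/2\pi)^{3/2}\Delta^{(n-2)/2},\qquad\Delta=1-a^2-b^2-c^2+2abc.$$

The left side of (2) is multilinear in the $\delta_i$, and is nonnegative when one of them is zero. Failure therefore implies $t:=-(1+a+b+c)>0$.

The function $\ln\Delta$ is symmetric and strongly concave, and its maximum on $t\ge0$ is at $a=b=c=-1/3$. Let $v$ be the component of $(a,b,c)$ orthogonal to $(1,1,1)$. Then $da\,db\,dc=dt\,dv/\sqrt3$ and

$$\ln\Delta=\ln\tfrac{16}{27}-\tfrac32t-\tfrac98|v|^2+O(t^2+t|v|+|v|^3).$$

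For $i\ne0$ the variables $n(1-\delta_i)$ converge to independent standard exponentials $E_i$. On the scale $t\asymp1/n$, $|v|\asymp n^{-1/2}$, the failure condition converges to $nt>\frac23\sum E_i$. Strong concavity justifies dominated convergence, so the probability is asymptotic to

$$\Big(\frac n{2\pi}\Big)^{3/2}\Big(\frac{16}{27}\Big)^{(n-2)/2}\frac1{\sqrt3}\cdot\frac{16\pi}{9n}\cdot\frac4{3n}\cdot\mathbb E\,e^{-\sum E_i/2}.$$

This is the stated expression.

Two inequalities on the same triple cannot both fail, since their sum has the form $2(1\pm Y_{ij})\ge0$. For distinct triples, consider the principal submatrix of $C$ on their union, which has order at most 5. The matrices for which both left sides are nonpositive at $\delta=(1,\dots,1)$ form a compact set. On this set the determinant is at most $16/27$, by Fischer's inequality. Equality would force every off-diagonal entry outside the first triple to vanish, and the second left side would then be at least $2/3$. So the maximum determinant is below $16/27$. The density of the submatrix is at most $n^K\det^{(n-4)/2}$, and the claim follows. □

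**Theorem 4** *As $n\to\infty$,*

$$\frac{\operatorname{vol}(\mathcal S_n\cap\mathcal R_n)}{\operatorname{vol}\mathcal R_n}=(1-\varepsilon_n)\frac{V_{n+1}\,(2n+2)!}{2^N(n+2)^n(n+2)!},\qquad\varepsilon_n\sim\frac89\sqrt{\frac2{3\pi}}\;n^{3/2}\Big(\frac{16}{27}\Big)^{n/2}.$$

*Proof* By Theorem 2, $\varepsilon_n$ is the probability that a uniform point of $\mathcal S_n$ violates one of the $4\binom n2$ inequalities (2) with $h=2$. Apply Lemma 3 and Bonferroni's inequalities. □

For $n=2$ the ratio $1/4$ of [1] corresponds to $\varepsilon_2=1-128/(15\pi^2)\approx.135$. For large $n$ the expansion of $V_n$ in [4, Theorem 4.1] shows that the $N$th root of the ratio is asymptotic to $(\pi\sqrt e/(2n))^{1/2}$.

## 4 Estimates for random correlation matrices

In this section $n$ is large, $m=n+2$, and $u_1,\dots,u_n$ are independent uniform unit vectors in $\mathbb R^m$. They are the rows of a matrix $U$, and $C=UU^T$. We use the standard bounds [15, Sect. 3.4 and Theorem 4.6.1]

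$$\Pr(\|U\|>K+t)\le2e^{-t^2m/K},\qquad\Pr(|C_{ij}|>t)\le2e^{-t^2m/K}\quad(i\ne j).\tag{3}$$

Let $\sigma$ be the uniform probability measure on the sphere $|y|^2=m$, and put

$$\mathcal Y=\{y:|y|^2=m,\ u_i^Ty=\pm1\text{ for all }i\}.$$

If $I\in\operatorname{conv}\{yy^T:y\in\mathcal Y\}$, then multiplying by $U$ and $U^T$ shows that $C\in\mathcal K_n$. As in [9], we will exclude separating hyperplanes by testing them against nonnegative weights. The hyperplanes are given by

$$f_A(y)=y^TAy,\qquad A\in\mathcal A=\{A=A^T:\operatorname{tr}A=0,\ \|A\|_F\le1\}.$$

To reach exponentially small probabilities we expand the weights in spherical harmonics. A second moment controls the degrees above a small multiple of $n$ (Lemma 5). Each lower degree $d$ is controlled by a moment of order proportional to $n/d$ (Lemma 7).

For a unit vector $u$, let $\omega$ be the density of $u^Ty$ under $\sigma$. Let $p_j$ be its orthonormal polynomials, and put $G_j(q)=p_j(\sqrt m\,q)/p_j(\sqrt m)$. We use the following classical facts [6].

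**(a)** $tp_j=\sqrt{\beta_{j+1}}\,p_{j+1}+\sqrt{\beta_j}\,p_{j-1}$, where $\beta_j=\frac{mj(j+m-3)}{(2j+m-2)(2j+m-4)}$ increases from $\beta_1=1$.

**(b)** $p_j(u^Ty)$ is a spherical harmonic of degree $j$ in each of $u$ and $y$, and $\mathbb E_u\,p_j(u^Ty)p_j(u^Ty')=G_j(y^Ty'/m)$. Averaging a harmonic of degree $j$ over the points at angle $\arccos s$ from a given point multiplies its value there by $G_j(s)$.

**(c)** $G_j(q)=\mathbb E(q+\mathrm i\sqrt{1-q^2}\,\zeta)^j$, where $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{m-1}$.

Put $c_j=(p_j(1)+p_j(-1))/2$. Since $p_2$ is a multiple of $t^2-1$,

$$c_0=1,\qquad c_j=0\text{ for }j=2\text{ and odd }j,\qquad c_j^2\le4/3.\tag{4}$$

For the last bound we use the device of Dombrowski and Fricke [8]. With all polynomials evaluated at $1$, let $S_j=\beta_j(p_j^2+p_{j-1}^2)-\sqrt{\beta_j}\,p_jp_{j-1}$. Then $S_j\ge(\beta_j-\frac14)p_j^2$, and (a) gives $S_{j+1}-S_j=(\beta_{j+1}-\beta_j)p_j^2$. Hence $S_j/(\beta_j-\frac14)$ is nonincreasing. It bounds $p_j^2$, and its first value is $4/3$.

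For a function $\varphi$ on the sphere define

$$L_\ell(\varphi)=\int\varphi(y)\prod_{i=1}^np_{\ell_i}(u_i^Ty)\,d\sigma(y),\qquad F_d(\varphi)=\sum_{|\ell|=d}L_\ell(\varphi)\prod_ic_{\ell_i}.$$

The second moment calculation in the next proof is of the type used for the symmetric perceptron [3].

**Lemma 5** *Fix a sufficiently small $\theta>0$ and let $D=\lfloor\theta n\rfloor$. There is $c>0$ such that, for large $n$, with probability at least $1-e^{-cn}$ there is a finite nonnegative measure $\nu$ on $\mathcal Y$ with*

$$\Big|\nu(f_A^k)-\sum_{d\le D}F_d(f_A^k)\Big|\le e^{-cn}\qquad\text{for all }A\in\mathcal A,\ k=1,2,3.$$

*Proof* Let $\Phi(y)=(1,y^{\otimes2},y^{\otimes4},y^{\otimes6})$. Each $f_A^k$ is a linear functional of $\Phi$ of norm at most 1. Let $q=y^Ty'/m$ for independent $y,y'\sim\sigma$. Its density is at most $\sqrt m(1-q^2)^{(n-1)/2}$, and $\phi(q):=\langle\Phi(y),\Phi(y')\rangle$ lies in $[1,4m^6]$. By (b), the random vectors $F_d(\Phi)$ are orthogonal in $L^2$, and

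$$\mathbb E|F_d(\Phi)|^2=\mathbb E\,\phi(q)\Psi_d(q),\qquad\Psi_d(q)=\sum_{|\ell|=d}\prod_ic_{\ell_i}^2G_{\ell_i}(q).$$

Let $\psi$ be the density of the law of $q$ given $|u^Ty|=|u^Ty'|=1$, relative to its unconditional law. By (b) its Gegenbauer series is $\sum_jc_j^2G_j$. Bayes' formula and the two-dimensional marginal of $\sigma$ give

$$\psi(q)=\frac{m-2}{4\pi m\,\omega(1)^2\sqrt{1-q^2}}\sum_\pm\Big(1-\frac2{m(1\pm q)}\Big)_+^{(m-4)/2}.$$

Here $\omega(1)^2=(1+O(1/m))/(2\pi e)$. Also $1-\frac1{1\pm q}=\frac12-\frac{(1\mp q)^2}{2(1-q^2)}\le\pm q-\frac{q^2}2$. Consequently

$$\sqrt{1-q^2}\,\psi(q)\le e^{-q^2/2}\cosh q+K/m.\tag{5}$$

In particular $\psi\in L^n$, so its Poisson integrals $\sum_j\tau^jc_j^2G_j$ converge to it in $L^n$ as $\tau\uparrow1$. Taking $n$th powers and passing to the limit yields

$$\sum_{d>D}\mathbb E|F_d(\Phi)|^2=\mathbb E\,\phi(q)\Big(\psi(q)^n-\sum_{d\le D}\Psi_d(q)\Big).\tag{6}$$

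We show that (6) is exponentially small. Put $\delta=\sqrt\theta$ and $\Xi(\rho)=1+\frac43\rho^4/(1-\rho^2)$. By (4), $\Xi$ dominates $\sum_jc_j^2\rho^j$ coefficientwise. By (c), $|G_j(q)|\le\mathbb E\rho^j$, where $\rho^2=q^2+(1-q^2)\zeta^2$.

First consider $|q|>\delta$. The contribution of $\psi^n$ is exponentially small by (5), since $e^{-q^2/2}\cosh q$ decreases strictly from 1 as $|q|$ grows. For even $j\le D$ we have $\mathbb E\zeta^j\le(j/(m-1))^{j/2}\le\delta^j$, so $|G_j(q)|\le(2|q|)^j$. Thus

$$e^{-nq^2/2}\sum_{d\le D}|\Psi_d(q)|\le e^{-nq^2/2}(|q|/\delta)^{\delta^2n}\,\Xi(2\delta)^n\le e^{-\theta n/2+K\theta^2n},$$

where we used $\ln x-x^2/2\le-1/2$. The density of $q$ is at most $K\sqrt m\,e^{-nq^2/2}$, so this contribution is also exponentially small.

Next consider $|q|\le\delta$. Since $1-\rho^2=(1-q^2)(1-\zeta^2)$, the density of $\zeta$ gives

$$\mathbb E[\Xi(\rho);|\zeta|>\delta]\le K\sqrt m\,e^{-\theta n/2},\qquad\mathbb E\,\Xi(\rho)\le1+K\theta^2.$$

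The series for $\psi$ therefore converges absolutely, and the bracket in (6) equals $\sum_{d>D}\Psi_d(q)$. Take independent copies $(\zeta_i,\rho_i)$. In absolute value the bracket is at most the expected sum of the coefficients of $\tau^d$, $d>D$, in $\prod_i\Xi(\tau\rho_i)$. We evaluate at $\tau=2$ if all $|\zeta_i|\le\delta$, and at $\tau=1$ otherwise. The resulting bound is

$$\big(2^{-D}+Kn\sqrt m\,e^{-\theta n/2}\big)e^{K\theta^2n}.$$

For small $\theta$ this completes the estimate of (6).

It remains to construct $\nu$. For $\tau<1$ let $\chi_\tau=\sum_j\tau^jc_jp_j$. This function is nonnegative, because $\chi_\tau(u^Ty)$ is the Poisson integral of the uniform probability measure on $\{y:u^Ty=\pm1\}$. Put $d\nu_\tau=\prod_i\chi_\tau(u_i^Ty)\,d\sigma$. As $\tau\uparrow1$ we have $\nu_\tau(\Phi)=\sum_d\tau^dF_d(\Phi)\to\sum_dF_d(\Phi)$ in $L^2$, and

$$\mathbb E\int\sum_i\big((u_i^Ty)^2-1\big)^2d\nu_\tau=n\int(t^2-1)^2\chi_\tau(t)\,\omega(t)\,dt\to0.$$

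Along a sequence of values of $\tau$, both $\nu_\tau(\Phi)$ and the integral on the left converge almost surely. Any weak limit point $\nu$ is then supported on $\mathcal Y$ and satisfies $\nu(\Phi)=\sum_dF_d(\Phi)$. Markov's inequality applied to (6) finishes the proof. □

For the lower degrees we need a bound on products of entries of $C$. Let $Q(z)=\sum_{i<j}C_{ij}z_iz_j$, and let $J_\kappa$ be the coefficient of $z^\kappa$ in $e^{Q(z)}$.

**Lemma 6** *Let $(\kappa_{ia})$ be an $n\times P$ matrix of nonnegative integers, with columns $\kappa_a$ and row sums $T_i$. Suppose that every column has sum $d'\ge1$, and that $T=Pd'\le m/32$. Put $w_i=\min\{T_i/P,1\}$. Then*

$$0\le\mathbb E\prod_{a=1}^PJ_{\kappa_a}\le K^T(T/m)^{T/4}\prod_{\kappa_{ia}>0}w_i^{\kappa_{ia}/4}\,\kappa_{ia}^{-\kappa_{ia}/2}.$$

*Proof* The expectation is the coefficient of $\prod z_{ia}^{\kappa_{ia}}$ in

$$\Gamma(Z)=\mathbb E\exp\sum_{i<j}(ZZ^T)_{ij}C_{ij}.$$

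All mixed moments of the coordinates of the $u_i$ are nonnegative, so all coefficients of $\Gamma$ are nonnegative. Hence the coefficient is at most $\Gamma(Z)/\prod z_{ia}^{\kappa_{ia}}$, where we choose

$$z_{ia}=\sqrt{\kappa_{ia}}\,\big(m/(Tw_i)\big)^{1/4},$$

with $z_{ia}=0$ if $\kappa_{ia}=0$. It suffices to prove that $\Gamma(Z)\le K^T$.

Let $Z_1$ consist of the rows with $0<T_i\le P$, and $Z_2$ of those with $T_i>P$. Then $\|Z_2Z_2^T\|_F\le\|Z_2\|_F^2\le\sqrt{mT}$. For $Z_1$, put $S_{ij}=\sum_{a:\kappa_{ia}>0}\kappa_{ja}$. By Cauchy–Schwarz, $(\sum_a\sqrt{\kappa_{ia}\kappa_{ja}})^2$ is at most both $T_iS_{ij}$ and $T_jS_{ji}$. Therefore

$$\|Z_1Z_1^T\|_F^2=\frac m{d'}\sum_{i,j}\frac{(\sum_a\sqrt{\kappa_{ia}\kappa_{ja}})^2}{\sqrt{T_iT_j}}\le\frac m{d'}\sum_{i,j}S_{ij}\le mT,$$

since each nonzero $\kappa_{ia}$ contributes at most $d'$ to $\sum S_{ij}$. From $Z^TZ=Z_1^TZ_1+Z_2^TZ_2$ we obtain $\|ZZ^T\|_F\le2\sqrt{mT}\le m/\sqrt8$.

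Let $Z_0$ be $ZZ^T$ with its diagonal set to zero. Write $u_i=g_i/|g_i|$ with $g_i$ standard Gaussian, and put $m'=(\mathbb E|g_i|)^2\ge m-1$. Then $\|Z_0\|\le m'/2$ and $\operatorname{tr}Z_0=0$. Jensen's inequality, conditionally on $U$, gives

$$\Gamma(Z)\le\mathbb E\exp\sum_{i<j}(Z_0)_{ij}\frac{g_i^Tg_j}{m'}=\det(I-Z_0/m')^{-m/2}\le\exp\frac{m\|Z_0\|_F^2}{2m'^2}\le K^T.\qquad\square$$

**Lemma 7** *Let $N_{d,k}=\sup_{A\in\mathcal A}|F_d(f_A^k)|$, where $0\le k\le3$. For positive integers $r,d$ with $rd\le m/64$,*

$$\mathbb E\,N_{d,k}^r\le n^2K^{rd}(rd/m)^{r(d-4k)_+/12}.$$

*Proof* By (4) we may assume that $d\ge4$ is even. For a random linear functional $F$ write $\|F\|_*=(\mathbb E\sup_A|F(f_A^k)|^r)^{1/r}$.

*Step 1: random signs.* We use the usual symmetrization for degenerate U-statistics [7]. Let $\eta_i$ be independent uniform signs, and put

$$F_d^\eta=\sum_{|\ell|=d}L_\ell\prod_{i:\ell_i>0}2\eta_ic_{\ell_i}.$$

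Take two independent copies $u_i^+,u_i^-$ of each row, and evaluate $F_d^\eta$ at the rows $u_i^{\eta_i}$. This does not change its law. Since $L_\ell$ has mean zero in each row with $\ell_i>0$, averaging over $\eta$ and the $u_i^-$ gives $F_d$ at the rows $u_i^+$. Hence $\|F_d\|_*\le\|F_d^\eta\|_*$.

*Step 2: Hermite polynomials.* Let $\gamma_j$ and $b_j$ be the leading coefficients of $p_j$ and $G_j$. By (c), $b_j=\mathbb E(1+\zeta)^j\ge1$. By (a), $\gamma_j^2=(\beta_1\cdots\beta_j)^{-1}\le2^j/j!$ for $j\le d$. For $1\le j\le d$ put $\lambda_j=2\,j!\,c_j\gamma_j/b_j$, so that

$$\lambda_1=\lambda_2=\lambda_3=0,\qquad|\lambda_j|\le K^j\sqrt{j!}.\tag{7}$$

Let $g$ be standard Gaussian in $\mathbb R^m$, let $\mathrm{He}_j$ be the monic Hermite polynomials, and define

$$W(\varphi)=\sum_{|\ell|=d}\mathbb E_g\Big[\varphi(g)\prod_{i:\ell_i>0}\frac{\eta_i\lambda_{\ell_i}}{\ell_i!}\mathrm{He}_{\ell_i}(u_i^Tg)\Big].$$

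Put $y=\sqrt m\,g/|g|$. As a function of $u$, $\mathrm{He}_j(u^Tg)$ equals $(|g|/\sqrt m)^jp_j(u^Ty)/\gamma_j$ plus harmonics of lower degree.

Let $M_s$ average a function of $U$ over independent replacements of each row by a uniform unit vector at angle $\arccos s$ from it. This is a contraction for $\|\cdot\|_*$. By (b), $M_sW(f_A^k)$ is a polynomial in $s$ of degree at most $d$, and its coefficient of $s^d$ is

$$F_d^\eta(f_A^k)\,\mathbb E(|g|^2/m)^{k+d/2}.$$

The last factor is at least 1. By Chebyshev's theorem, the coefficient of $s^d$ is at most $2^d$ times the maximum of the polynomial on $[-1,1]$. By duality the same holds in any norm. Thus $\|F_d^\eta\|_*\le2^d\|W\|_*$.

*Step 3: removing the supremum.* Define a linear functional $\Lambda$ on power series in $z\in\mathbb R^n$ by $\Lambda(z^\ell)=\prod_{i:\ell_i>0}\eta_i\lambda_{\ell_i}$ if $|\ell|=d$, and $\Lambda(z^\ell)=0$ otherwise. The Hermite generating function gives

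$$W(\varphi)=\Lambda\big(e^{Q(z)}\,\mathbb E_g\varphi(g+U^Tz)\big).$$

The $j$th cumulant of $f_A(g+U^Tz)$ is $2^{j-1}(j-1)!\,(\operatorname{tr}A^j+jz^TUA^jU^Tz)$. So $\mathbb E_gf_A(g+U^Tz)^k$ is a combination, with boundedly many terms and bounded coefficients, of products

$$\prod_{s=1}^{k'}z^TB_sz,\qquad0\le k'\le k,\quad\|B_s\|_F\le\|C\|.$$

Expand such a product, and group its terms according to which of the $2k'$ indices coincide. Fix one such pattern. Call an index *shared* if it occurs in at least two of the $B_s$, and *private* otherwise. There are at most three shared indices. Each private index has multiplicity one or two, and at most $k'$ have multiplicity two. For fixed values of the shared indices let

$$\Theta=\sum\Lambda(z^\mu e^Q)^2,$$

where the sum is over the values of the private indices consistent with the pattern, and $z^\mu$ is the corresponding monomial.

Apply Cauchy–Schwarz to the private indices. Then sum out the shared indices one at a time by Hölder's inequality, using the fact that each occurs in at least two factors. The pattern contributes at most $\prod_s\|B_s\|_F\cdot\max\Theta^{1/2}$, where the maximum is over at most $n^3$ values of the shared indices. Note that $\Theta$ does not depend on $A$. By (3), $\mathbb E\|C\|^{6r}\le K^r$. By Cauchy–Schwarz the lemma will therefore follow from

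$$\mathbb E\,\Theta^r\le K^{Pd}(Pd/m)^{P(d-4k')_+/12},\qquad P=2r.\tag{8}$$

*Step 4: counting.* Put $d'=d-2k'$. If $d'\le0$, then (7) gives $\Theta\le K^d$ and (8) holds. Otherwise put $T=Pd'$, and expand $\Theta^r$ using

$$\Lambda(z^\mu e^Q)=\sum_{|\kappa|=d'}\Lambda(z^{\mu+\kappa})J_\kappa.$$

A term of the expansion consists of $P$ columns $\kappa_a$, arranged in $r$ pairs, and a choice of the private indices for each pair. By (7), $|\Lambda(z^{\mu+\kappa})|\le K^d\prod_i\kappa_i^{\kappa_i/2}$. Lemma 6 bounds the absolute value of the expectation of the term by

$$K^{Pd}(T/m)^{T/4}\prod_{\kappa_{ia}>0}w_i^{\kappa_{ia}/4}.\tag{9}$$

Moreover, the expectation vanishes unless the following conditions hold.

1. Every entry of every $\mu_a+\kappa_a$ is zero or at least 4, by (7).
2. Every row lies in the support of an even number of the $\mu_a+\kappa_a$, because of the signs.

First fix the row sums $T_i$, and hence the weights $w_i$. We have $w_i\le1$ and $\sum_iw_i\le d$. We sum the product in (9) over the remaining choices.

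By condition 1, a private index with value $i$ has entries totalling at least 4 in its pair of columns, and so contributes a factor at most $w_i$. Summing over the private indices gives at most $d^6$ per pair. In each column the entries on the support of $\mu_a$ can be chosen in at most $(d+1)^6$ ways. The other entries are zero or at least 4, and total at most $d$, so together they contribute at most

$$2^d\prod_i\Big(1+w_i\sum_{j\ge4}2^{-j}\Big)\le(2e)^d.$$

The terms with given row sums therefore total at most $K^{Pd}(T/m)^{T/4}$.

Next let $R$ be the number of rows with $T_i>0$ that are not values of shared indices. If such a row is never private, then $T_i\ge8$ by conditions 1 and 2. If it is private with multiplicity one for some pair, then $T_i\ge6$. There are at most $k'r$ other such rows, and they have $T_i\ge4$. Hence $4R\le T$ and $6R\le T+k'P$, which give

$$T/4-R\ge P(d-4k')_+/12.$$

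The number of vectors $(T_i)$ with a given $R$ is at most $2^{T+3}\binom nR\le2^{T+3}e^T(m/T)^R$. The terms with a given $R$ thus total at most $K^{Pd}(T/m)^{T/4-R}$. Summing over $R$ proves (8). □

Lemma 7 shows that $F_d(f_A^k)$ is small when $d>4k$. For $k=2$ we also need the remaining degrees.

**Lemma 8** *If $A\in\mathcal A$ and $u_i^TAu_i=0$ for all $i$, then*

$$\sum_{d=1}^8|F_d(f_A^2)|\le K|F_8(1)|+K\|C\|^2\Big(\max_{i\ne j}|C_{ij}|+m^{-1/2}\Big).$$

*Proof* By (4) and orthogonality, only terms with one or two factors $p_4$ occur. We have $p_4(u^Ty)=\gamma_4H_u(y,y,y,y)$, where $H_u$ is the symmetric traceless tensor with

$$H_u(y,y,y,y)=(u^Ty)^4-\frac{6|y|^2(u^Ty)^2}{m+4}+\frac{3|y|^4}{(m+2)(m+4)}.$$

By homogeneity we may replace $\sigma$ by the Gaussian measure, at the cost of a bounded factor depending only on $d$ and $m$, and apply Wick's formula. Pairings that join two indices of the same tensor vanish. Let $H_u[A]$ denote the contraction of two indices of $H_u$ with $A$. For a row $u$ of $U$,

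$$H_u[A]=-\frac{2(uu^TA+Auu^T)}{m+4}+\frac{2A}{(m+2)(m+4)}.$$

The term with a single row $u$ is a bounded multiple of $H_u[A]\bullet A=O(|Au|^2/m+m^{-2})$.

The term with two rows $u,v$ is a fixed combination, with bounded coefficients, of four quantities. The first is $\operatorname{tr}(A^2)\langle H_u,H_v\rangle$, whose sum over pairs of rows is a bounded multiple of $F_8(1)$. The second is $H_u[A]\bullet H_v[A]$. The other two are the inner products of $H_u$ with $(A^2\otimes I\otimes I\otimes I)H_v$ and with $(A\otimes A\otimes I\otimes I)H_v$. They equal

$$H_v(A^2u,u,u,u)-\frac{3u^TH_v[A^2]u}{m+4},$$

$$H_v(Au,Au,u,u)-\frac{u^TH_v[A^2]u+4u^TAH_v[A]u}{m+4}+\frac{2H_v[A]\bullet A}{(m+2)(m+4)}.$$

Substitute the formula for $H_v$ and write $t=u^Tv$. Each of the last three quantities is at most a constant times

$$(|Au|^2+|Av|^2)\Big(|t|^3+\frac{|t|}m+\frac1{m^2}\Big)+(u^TAv)^2\Big(t^2+\frac1m\Big)+\frac{t^2}{m^2}+\frac1{m^3}$$

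in absolute value. The lemma follows on summing, since $\sum_i|Au_i|^2\le\|C\|$, $\sum_jC_{ij}^2\le\|C\|$ and $\sum_{i,j}(u_i^TAu_j)^2\le\|C\|^2$. □

## 5 SDP+RLT versus the convex hull

We first apply these estimates to the cut polytope.

**Theorem 9** *There is $c>0$ such that $\operatorname{vol}\mathcal K_n\ge(1-e^{-cn})\operatorname{vol}\mathcal E_n$ for all large $n$.*

*Proof* We begin in the setting of Sect. 4. Fix a small $\theta\le1/64$ and let $D=\lfloor\theta n\rfloor$. Let $K_0$ be the constant in Lemma 7. For $1\le d\le D$ apply that lemma with $r=\lfloor D/d\rfloor$, so that $D/2\le rd\le\theta m$. Markov's inequality gives

$$\Pr\big(N_{d,k}>(2K_0)^d\theta^{(d-4k)_+/12}\big)\le n^22^{-D/2}.$$

Outside an event of exponentially small probability, these bounds on $N_{d,k}$ hold for all $d\le D$ and $k\le3$, and the measure $\nu$ of Lemma 5 exists. By (3) we may also assume that $\|C\|\le K$ and $\max_{i\ne j}|C_{ij}|\le\theta$. If $2K_0\theta^{1/12}\le1/2$, then

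$$\sum_{4k<d\le D}N_{d,k}\le K\theta^{1/12},\qquad\sum_{1\le d\le4k}N_{d,k}\le K,$$

where $K$ does not depend on $\theta$.

Let $\mathcal L$ be the space of symmetric matrices $A$ with $\operatorname{tr}A=0$ and $u_i^TAu_i=0$ for all $i$. It is nonzero by a dimension count. Take $A\in\mathcal L$ with $\|A\|_F=1$. We have $F_0(f_A^2)=2m/(m+2)$ and $|F_0(f_A^3)|\le8$. Also $F_d(f_A)=0$ for $d\le4$, by (4) and orthogonality. Together with Lemmas 5 and 8, this shows that for large $n$ and every such $A$,

$$|\nu(f_A)|\le K\theta^{1/12},\qquad\nu(f_A^2)\ge2-K\theta^{1/12},\qquad|\nu(f_A^3)|\le K.\tag{10}$$

Choose $\theta$ so small that (10) implies $\nu(f_A^2)^2>|\nu(f_A)\,\nu(f_A^3)|$. In particular $\nu\ne0$, so $\mathcal Y$ is nonempty.

The matrices $yy^T-I$, $y\in\mathcal Y$, form a compact subset of $\mathcal L$. Suppose that its convex hull does not contain $0$. Then some $A\in\mathcal L$ with $\|A\|_F=1$ has $f_A(y)=A\bullet(yy^T-I)>0$ on $\mathcal Y$. Cauchy–Schwarz gives $\nu(f_A^2)^2\le\nu(f_A)\,\nu(f_A^3)$, a contradiction. Hence $I\in\operatorname{conv}\{yy^T:y\in\mathcal Y\}$ and $C\in\mathcal K_n$.

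We have shown that $\mathcal E_n\setminus\mathcal K_n$ has probability at most $e^{-c_1n}$, for some $c_1>0$, under the density proportional to $(\det C)^{1/2}$. Now let $C$ be uniform on $\mathcal E_n$. By Cauchy–Schwarz,

$$\Pr(C\notin\mathcal K_n)^2\le e^{-c_1n}\;\mathbb E(\det C)^{1/2}\;\mathbb E(\det C)^{-1/2}.$$

Gram–Schmidt orthogonalization in $\mathbb R^{n+1}$ expresses $\det C$ as a product of independent $\mathrm{Beta}(\frac j2,\frac{n+1-j}2)$ variables, $2\le j\le n$. By log-convexity of the gamma function, the product of the two expectations is at most

$$\prod_{j=2}^n\frac{\Gamma(\frac{j+1}2)\Gamma(\frac{j-1}2)}{\Gamma(\frac j2)^2}=\frac{\sqrt\pi\,\Gamma(\frac{n+1}2)}{\Gamma(\frac n2)}\le2\sqrt n.$$

The theorem follows with any $c<c_1/2$. □

We can now prove our main result.

**Theorem 10** *There is $c>0$ such that, for all large $n$,*

$$\Big(\frac{16}{81}\sqrt{\frac2{3\pi}}-o(1)\Big)n^{5/2}\Big(\frac{16}{27}\Big)^{n/2}\ \le\ 1-\frac{\operatorname{vol}\mathcal H_n}{\operatorname{vol}(\mathcal S_n\cap\mathcal R_n)}\ \le\ 1-\frac{\operatorname{vol}\mathcal H_n}{\operatorname{vol}\mathcal S_n}\ \le\ e^{-cn}.$$

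*Proof* The last inequality follows from Lemma 1 and Theorem 9, and the middle one is immediate. For the first, consider the event that a uniform point of $\mathcal S_n$ lies in $\mathcal R_n$ but violates one of the $4\binom n3$ inequalities (2) with $h=3$. Such a point is not in $\mathcal H_n$. By Lemma 3 and Bonferroni's inequalities, the event has probability asymptotic to

$$\tfrac23n^3\cdot\tfrac8{27}\sqrt{2/(3\pi n)}\,(16/27)^{n/2}.$$

Conditioning on $\mathcal R_n$ can only increase this probability. □

Theorems 2 and 10 together determine the volume of the convex hull up to an exponentially small relative error:

$$\operatorname{vol}\mathcal H_n=\big(1-e^{-\Theta(n)}\big)\frac{V_{n+1}}{2^{n(n+1)}(n+2)^n}.$$

The case $n=2$ is atypical in one respect. There the RLT constraints remove all of $\mathcal S_2\setminus\mathcal H_2$. By Theorems 4 and 10, for large $n$ they remove at most a fraction $(9/2+o(1))/n$ of $\mathcal S_n\setminus\mathcal H_n$.

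These results concern volume only, and they do not bound the relaxation gap for a given objective. Our constant $c$ is small and we have not computed it. We do not know whether the lower bound in Theorem 10 gives the exact exponential rate; the corresponding question for the cut polytope is raised in [9].

## References

1. Anstreicher, K.M.: Semidefinite programming versus the reformulation-linearization technique for nonconvex quadratically constrained quadratic programming. J. Glob. Optim. **43**, 471–484 (2009)
2. Anstreicher, K.M., Burer, S.: Computable representations for convex hulls of low-dimensional quadratic forms. Math. Prog. **124**, 33–43 (2010)
3. Aubin, B., Perkins, W., Zdeborová, L.: Storage capacity in symmetric binary perceptrons. J. Phys. A **52**, 294003 (2019)
4. Avis, D., Devroye, L., Deza, A.: On the volumes of the elliptope, metric polytope, and cut polytope. arXiv:2604.16735 (2026)
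5. Burer, S., Letchford, A.N.: On nonconvex quadratic programming with box constraints. SIAM J. Optim. **20**, 1073–1089 (2009)
6. Dai, F., Xu, Y.: Approximation Theory and Harmonic Analysis on Spheres and Balls. Springer, New York (2013)
7. de la Peña, V.H., Giné, E.: Decoupling: From Dependence to Independence. Springer, New York (1999)
8. Dombrowski, J., Fricke, G.H.: The absolute continuity of phase operators. Trans. Am. Math. Soc. **213**, 363–372 (1975)
9. Hansen, P.R.: The cut polytope inside the elliptope: the geometry of Kendall and Pearson correlation matrices. arXiv:2612.47577 (2026)
10. Joe, H.: Generating random correlation matrices based on partial correlations. J. Multivar. Anal. **97**, 2177–2189 (2006)
11. Ko, C.-W., Lee, J., Steingrímsson, E.: The volume of relaxed Boolean-quadric and cut polytopes. Discrete Math. **163**, 293–298 (1997)
12. Lee, J., Morris, W.D.: Geometric comparison of combinatorial polytopes. Discrete Appl. Math. **55**, 163–182 (1994)
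13. Muirhead, R.J.: Aspects of Multivariate Statistical Theory. Wiley, New York (1982)
14. Sherali, H.D., Adams, W.P.: A Reformulation-Linearization Technique for Solving Discrete and Continuous Nonconvex Problems. Kluwer, Dordrecht (1998)
15. Vershynin, R.: High-Dimensional Probability. Cambridge University Press, Cambridge (2018)
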